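# Dynamic Maximal Prime Subgraph Decomposition of Sparse Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to maintain the maximal prime subgraph decomposition of a Bayesian network while arcs are inserted and deleted. Suppose that the moral graph has $n$ nodes and that its degeneracy never exceeds a given $d\le\log n$. Our deterministic data structure has amortized update time $2^{O(\sqrt{(d+\log\log n)\log n})}$, which is $n^{o(1)}$ for $d=o(\log n)$. Degrees, treewidth and the sizes of the prime subgraphs are unrestricted. The decomposition is stored implicitly. Within the same bound one can count the maximal prime subgraphs, test whether two nodes share one, and report each separator of the decomposition. We also show that the logarithmic threshold is conditionally the right one. Under the Orthogonal Vectors Hypothesis, maintaining the count after polynomial preprocessing needs nearly linear update time once $d$ is a large multiple of $\log n$.

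## Introduction

Splitting a graph along its complete minimal separators yields its maximal prime subgraphs (Tarjan 1985; Leimer 1993). For the moral graph of a Bayesian network, (Olesen & Madsen 2002) arranged these subgraphs in a junction tree and proposed the tree as a basis for incremental compilation. The proposal was developed by (Flores, Gámez, & Olesen 2003), who mark the subgraphs affected by a modification and decompose their union again.

That method is fast when the affected subgraphs are small. In the experiments of (Olesen & Madsen 2002), however, a single subgraph contained up to half of the variables. Moreover, a modification need not have a local effect. Deleting one edge of a cycle turns one prime subgraph into $n-1$, and inserting an edge between two nodes of high degree can complete linearly many separators at once. To our knowledge no sublinear update time has been known, even for graphs of constant degeneracy.

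We obtain amortized update time $n^{o(1)}$ for all graphs of degeneracy $o(\log n)$ (theorem 8). In view of the cycle example, the decomposition is accessed through queries. Under the Orthogonal Vectors Hypothesis, the result cannot be extended to all graphs of degeneracy $O(\log n)$ (theorem 9).

The method repeatedly replaces the graph by a much smaller one that contains the recently modified nodes. Each complete set is either retained, or evaluated directly, or represented by a retained set that behaves in the same way. The central step is a proof that few sets ever have to be retained (theorem 6).

## Definitions and Notation

### Graphs and Bayesian Networks

Throughout, $G$ is an undirected graph on a fixed set $V$ of $n$ nodes, for instance the moral graph of a Bayesian network. For a set $X$ of nodes, $G(X)$ is the induced subgraph, $N(X)$ is the set of neighbors outside $X$, and $N[X]=X\cup N(X)$. The empty set counts as complete.

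A graph is *$d$-degenerate* if every subgraph has a node of degree at most $d$. Any $p$ nodes then span at most $dp$ edges and at most $2^dp$ nonempty complete sets, which can be listed along a degeneracy ordering. We assume $1\le d\le\log n$ and put

$$k=d+1,\qquad \rho=2^d\log n.$$

Complete sets have at most $k$ nodes.

A component $C$ of $G-S$ is *full* if $N(C)=S$, and $f_G(S)$ is the number of full components. The set $S$ is a *minimal $u$–$v$ separator* if $u$ and $v$ lie in different full components. Every set separating $u$ from $v$ contains such a separator.

### Maximal Prime Subgraphs

A graph is *prime* if the removal of any complete set leaves it connected or empty. We call the node sets of the maximal prime induced subgraphs *clusters*. Together they form the *maximal prime subgraph decomposition* (MPD).

The clusters can be arranged in an *MPD junction tree* (Leimer 1993; Olesen & Madsen 2002). In this tree the clusters containing a given node form a subtree. Each edge is labelled by the intersection of its ends, its *separator*, which is complete. Trees of different components are joined by empty separators. Since subtrees have the Helly property, nodes that pairwise share a cluster all lie in one cluster.

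The following facts are standard. For triangulated graphs, part (c) goes back to (Ho & Lee 1989).

**Lemma 1.**

*(a) If a complete set $X$ separates $a$ from $b$, then every tree path from a cluster containing $a$ to a cluster containing $b$ has an edge whose separator is contained in $X$. This separator separates $a$ from $b$.*

*(b) Two nodes share a cluster if and only if no complete set separates them.*

*(c) A complete set $S$ labels exactly $\max(f_G(S)-1,0)$ edges of the tree. It is a cluster if and only if $f_G(S)=0$.*

*Proof.* For every cluster $A$, the set $A\setminus X$ is connected or empty. If no separator on the path were contained in $X$, these sets would overlap consecutively and join $a$ to $b$. The separator obtained contains neither $a$ nor $b$, so it separates them. This gives (a) and one direction of (b). If two nodes share no cluster, any separator between their subtrees separates them.

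For (c), suppose first that $S$ is a cluster. The neighborhood of each component of $G-S$ lies in a separator incident with $S$, and this is a proper subset of $S$. Hence $f_G(S)=0$, and $S$ labels no edge.

Otherwise consider the nonempty subtree of clusters $A\supset S$. By primality, $A\setminus S$ is connected and adjacent to every node of $S$, so it lies in a full component. Every full component $C$ arises in this way, by the Helly property applied to the subtrees of $C$ and of the nodes of $S$. Two such clusters give the same component exactly when no edge between them is labelled $S$. □

Write $[\,\cdot\,]$ for the indicator of a statement. By part (c), the numbers of clusters and of incomplete clusters are, respectively,

$$1+\sum_{S\text{ complete}}\bigl(f_G(S)-1+[f_G(S)=0]\bigr)\quad\text{and}\quad 1+\sum_{S\text{ complete}}\bigl(f_G(S)-1\bigr).\tag{1}$$

**Example 1 [Asia]**
In the moralized Asia network (Lauritzen & Spiegelhalter 1988), $f_G$ is 2 on $T$, $E$, $LE$ and $EB$. It is 0 on $AT$, $TLE$, $EX$ and $EBD$, and 1 on all other complete sets. Thus there are five clusters, one of them incomplete. □

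### Tools

We work on a word RAM and use three deterministic results.

- A spanning forest, with connectivity queries, can be maintained in polylogarithmic amortized time per edge update. An update removes no forest edge other than the deleted one and adds at most one (Holm, de Lichtenberg, & Thorup 2001).
- With polylogarithmic amortized update time, the cut vertices separating two connected nodes can be listed in polylogarithmic time each (Holm et al. 2025, theorem 1).
- In time $n\rho^{O(1)}$ one can construct $J=2^{O(d)}\log n$ *colorings* $\chi:V\to\{1,2,3,4\}$ such that every assignment of colors to at most $k+4$ nodes agrees with one of them. These are the universal sets of (Naor, Schulman, & Srinivasan 1995), with two bits per node.

The letter $\chi$ always denotes one of these $J$ colorings.

## Reducing a Changing Graph

### Phases, Terminals and Candidates

An *instance* is a graph $H$ on a subset of $V$ in which some edges are *solid*. The solid edges must form a $d$-degenerate graph. A set is *solid* if its nodes are pairwise joined by solid edges. The graph $G$ is an instance with all edges solid. Other edges will stand for paths in $G$.

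An *operation* adds an isolated node, inserts an edge, deletes an edge, or *selects* a pair of nodes, possibly equal, in place of the previously selected pair.

Let $K\ge2$ be an integer, and let $m$ be a multiple of $K$ that bounds the number of nodes plus edges of $H$ at all times. In this section we consider one *phase* of $m/K$ operations.

During the phase we maintain a growing set $T$ of *terminals*.

1. Initially $T$ contains the selected pair, the nodes of degree above $K$, and a *net*. To obtain the net, remove the nodes of degree above $K$. Partition each remaining component with at least $K$ nodes into connected parts of between $K$ and $2K^2$ nodes, and take one node from each part.
2. A node named by an operation becomes a terminal as the operation begins.
3. A node joined to $T$ by more than $2d$ solid edges becomes a terminal.

The partition in rule 1 is found by repeatedly cutting a lowest subtree with at least $K$ nodes from a spanning tree, and adding the remainder to an adjacent part. Note that **a non-terminal has degree at most $K$, and its edges have not changed during the phase.**

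A *candidate* is a set $S\not\subseteq T$ of at most $k$ nodes in which every non-terminal has solid edges to all the other nodes. Every solid set not contained in $T$ is a candidate. A candidate $S$ is solid exactly when $S\cap T$ is.

**Lemma 2.** *We have $|T|=O(m/K)$. Each non-terminal lies in $2^{O(d)}K$ candidates. A connected set of non-terminals with at most $3k$ neighbors has at most $q=6kK^2$ nodes.*

*Proof.* Rules 1 and 2 create $t=O(m/K)$ terminals. If rule 3 creates $p$ more, counting edges of the initial solid graph gives $(2d+1)p\le d(p+t)$. Hence $p\le t$.

A candidate containing the non-terminal $x$ consists of $x$, a solid set among at most $K$ neighbors, and a subset of at most $2d$ terminals.

Finally, a connected set of at least $K$ non-terminals is covered by parts. Each part meeting the set contains a terminal, and therefore a neighbor of the set. So at most $3k$ parts meet it. □

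### The Reduced Graph

We shall also maintain a growing set $W\supseteq T$ of *retained* nodes.

**Lemma 3.** *However $W$ grows, we can maintain an instance $H'$ on $W$ with the following properties. Its solid edges are those of $H(W)$. For $S\subseteq W$ with $|S|\le k$, two nodes of $W\setminus S$ are connected in $H'-S$ if and only if they are connected in $H-S$. Starting from the empty graph, the phase requires $\rho^{O(1)}(|W|+m/K)$ operations on $H'$, where $|W|$ is the final size, and time $m\rho^{O(1)}$.*

*Proof.* Nodes enter $W$ one at a time, and on entry $x$ receives a color $c(x)$, specified below. For each $\chi$ maintain a spanning forest $F_\chi$ of

$$H-\{x\in W:\chi(x)=c(x)\}.$$

Store an Euler tour of each tree in a balanced search tree (Henzinger & King 1999), with the occurrences of retained nodes marked. Join two distinct nodes in $H'$ if they occur as cyclically consecutive marks in some tour. Add the solid edges of $H(W)$, and merge parallel edges using counters. Changing the kind of an edge counts as a deletion and an insertion.

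Each edge of $H'$ stands for a walk in $H$ with interior outside $W$, so connectivity in $H'-S$ implies connectivity in $H-S$. For the converse it suffices to consider $u,v\in W\setminus S$ joined by a path with interior outside $W$. Choose $\chi$ agreeing with $c$ on $S$ and disagreeing with it on $u$ and $v$. Then $u$ and $v$ lie on one tour of $F_\chi$, and this tour avoids $S$.

It remains to count changes. Let $\delta_\chi(x)$ be the number of branches of $F_\chi$ at $x$ that contain a retained node. Let $\Phi$ be the sum of $\delta_\chi(w)$ over all $\chi$ and all retained $w$ in $F_\chi$. These numbers are degrees in a subforest all of whose leaves are retained, so $\Phi\le2J|W|$.

Call a cut or link *essential* if both trees involved contain retained nodes. An essential one changes $O(1)$ edges of $H'$, and any other changes neither $H'$ nor $\Phi$. A link does not decrease $\Phi$. A cut decreases it by at most 2, since on each side at most one retained node loses a counted branch.

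When $x$ enters $W$, put $\delta=\sum_\chi\delta_\chi(x)$. First mark $x$ in every forest. This changes $O(\delta)$ edges and increases $\Phi$ by at least $\delta$. Next choose $c(x)$ so that the colorings with $\chi(x)=c(x)$ contribute at most $\delta/4$ to $\delta$. Remove $x$ for those colorings, deleting its non-forest edges first. In the tours, cut all edges at $x$ and then link the replacement edges. This makes at most $\delta/4$ essential cuts and at most $\delta/4$ essential links.

Altogether $O(\delta)$ edges change, while $\Phi$ grows by at least $\delta/2$. An edge update in $H$ changes $O(J)$ edges and decreases $\Phi$ by at most $2J$. Hence the values $\delta$ sum to $O(J(|W|+m/K))$. At most $d|W|+m/K$ solid edges are ever inserted into $H'$.

In each forest, the entry of $x$ costs polylogarithmic amortized time for $x$ and for each edge at $x$. This gives the time bound. □

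The component of $u$ in $H-S$ is adjacent to $s\in S$ exactly when $u$ and $s$ are connected in $H-(S\setminus\{s\})$. Consequently, for $u,v\in W$, a set $S\subseteq W$ with $|S|\le k$ is a minimal $u$–$v$ separator in both $H$ and $H'$ or in neither. Moreover,

$$f_H(S)=f_{H'}(S)+g(S),\tag{2}$$

where $g(S)$ is the number of components of $H-W$ with neighborhood $S$.

### Settled Candidates

Let $\Gamma$ be $H$ without the edges between terminals, and let

$$\Gamma_\chi=\Gamma-\{t\in T:\chi(t)=1\}.$$

These graphs never gain an edge during the phase.

Let $R$ be a candidate. A node outside $R$ is *$R$-outer* if its component in $H-R$ contains a terminal. Two nodes are *$R$-linked* if they are connected in $\Gamma_\chi-R$ for some $\chi$ that equals 1 on $R$. Such nodes are connected in $H-R$.

A candidate $S$ is *settled* if it contains a non-terminal $x$ with this property: for every $R$ with $x\in R\subseteq S$, any two $R$-outer neighbors of $x$ are $R$-linked.

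**Lemma 4.** *Let $S$ be settled by $x$. At most one full component of $H-S$ contains a terminal. There is one if and only if $x$ has an $S$-outer neighbor and every $s\in S\setminus\{x\}$ is $(S\setminus\{s\})$-outer.*

*Proof.* Every full component contains a neighbor of $x$, and all $S$-outer neighbors of $x$ lie in one component $D$. Suppose there is such a neighbor $y$. Let $s\in S\setminus\{x\}$ and $R=S\setminus\{s\}$. If $D$ is adjacent to $s$, then $s$ is $R$-outer. Conversely, if $s$ is $R$-outer, then it is $R$-linked to $y$. A path from $y$ to $s$ in $H-R$ shows that $D$ is adjacent to $s$. □

### Twins

A *corridor* is a connected set $M$ of non-terminals such that $N(M)\setminus T$ is a union of three solid sets, possibly empty, and $|M|\le q$.

Suppose a candidate $S$ meets $M$ and contains $N(M)\cap T$. Then $S\subseteq N[M]$ and $S\cap T=N(M)\cap T$. Let $z(S)$ be the number of full components of $H-S$ contained in $M$. The *profile* of $S$ in $M$ consists of:

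- the set $S\cap N(M)$, the number $|S\cap M|$, and the bit $[z(S)=0]$;
- the pairs $(D\cap N(M),\,N(D)\cap S)$ for the components $D$ of $H(N[M])-S$ that meet $N(M)$.

In these pairs, a node of $S\cap M$ is named by its rank within $S\cap M$ under a fixed order of $V$. Two candidates are *twins* if they have the same profile in some corridor.

**Lemma 5.** *Twins $S$ and $S'$ satisfy $S\cap T=S'\cap T$ and*

$$f_H(S)-z(S)=f_H(S')-z(S'),\qquad [f_H(S)=0]=[f_H(S')=0].$$

*They are minimal separators for the same pairs of terminals.*

*Proof.* The components of $H-S$ not contained in $M$ arise by gluing the sets $D$ to the components of $H-M-S$ along $N(M)\setminus S$. Since $H-M-S=H-M-S'$, equal profiles give a bijection between these components for $S$ and for $S'$. It preserves the nodes outside $M$. It also preserves fullness, because nodes of $M$ have no neighbors outside $N[M]$. All the claims follow, using $[z(S)=0]=[z(S')=0]$. □

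### Choosing the Retained Nodes

**Algorithm 1 [Reduce]**
Begin the phase with $W=\emptyset$. At its start and for each operation:

1. Update $T$, add the new terminals to $W$, and carry out the operation.
2. **While** some unsettled candidate $S\not\subseteq W$ has no twin contained in $W$, *promote* $S$ by adding its nodes to $W$.
3. Keep $H'$ current by lemma 3, and select in $H'$ the pair selected in $H$.

□

Promotion creates no terminals, so it does not affect which candidates are settled or are twins.

**Theorem 6.** *A phase has at most $2^{O(d)}(m/K)\log n$ promotions.*

*Proof.* Unless stated otherwise, $T$, $\Gamma$ and $\Gamma_\chi$ refer to the end of the phase. For each promoted set $S_i$ choose a node $x_i\in S_i$ that was not yet retained. These nodes are distinct. Discard the at most $|T|$ indices with $x_i\in T$.

*Step 1: choosing a coloring for each index.* Fix $i$ and omit it from the notation. As $S$ was unsettled when promoted, there was then a set $R$ with $x\in R\subseteq S$, and two $R$-outer neighbors of $x$ that were not $R$-linked. Take paths in $H-R$ from these neighbors to terminals of that time. Cut them at their first nodes in the final set $T$, say $a$ and $b$.

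Suppose $\chi$ is 1 on $R$ and differs from 1 on $a$ and $b$. Then both paths lie in $\Gamma_\chi-R$. Since this graph has gained no edges, $a$ and $b$ lie in different components of it. In particular $a\ne b$.

By shortcutting, we obtain induced paths in $\Gamma$ from $x$ to $a$ and from $x$ to $b$. Each meets $R$ only in $x$ and meets $T$ only in its last node.

Write the first path as $x=v_0,v_1,\dots,v_\ell=a$. For $1\le j\le\ell$, let $D_j$ be the component of $v_1$ in

$$\Gamma-T-R-N[\{v_j,\dots,v_\ell\}],$$

or the empty set if $v_1$ has been removed. Then $D_1\subseteq D_2\subseteq\cdots$. If some $D_j$ has a neighbor in $T\setminus R$, let $a'$ be such a neighbor for the least such $j$. Otherwise put $a'=a$. By nesting,

$$\text{every }D_j\text{ with a neighbor in }T\setminus R\text{ is adjacent to }a'.\tag{3}$$

Define $b'$ in the same way. Choose a coloring $\chi_i$ that is 1 on $R$ and differs from 1 on $a,b,a',b'$.

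*Step 2: grouping.* Join distinct indices $i$ and $j$ when $x_i\in R_j$. Each $j$ accounts for fewer than $k$ joins, so the indices can be split into $2k$ classes without joins. Split further according to $\chi_i$ and $|R_i\cap T|$. This gives at most $2k^2J$ groups. It suffices to show that each has $2^{O(k)}|T|$ members.

Fix a group, with coloring $\chi$. Take an MPD junction tree of $\Gamma_\chi$. For every terminal of $\Gamma_\chi$, mark one cluster containing it.

The set $R_i\setminus T$ is complete in $\Gamma_\chi$ and separates $a_i$ from $b_i$. By lemma 1(a), some edge $e_i$ between their marked clusters has a separator $Y_i\subseteq R_i\setminus T$. This separator must meet the two paths from $x_i$, so $x_i\in Y_i$. By the grouping, $x_i$ lies in no other $Y_j$. Hence the edges $e_i$ are distinct.

The subtree spanning the marked clusters splits into at most $2|T|$ paths whose inner clusters are unmarked and have degree two in the subtree. We show that each such path contains $2^{O(k)}$ of the edges $e_i$.

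*Step 3: thinning.* Consider the members on one path. While some node lies in at least a fifth of their separators but not in all, discard the members whose separators miss it. Each round enlarges the common intersection, so at least a $5^{-k}$ fraction survives.

Number the survivors $1,\dots,p$ from left to right along the path. We may assume $p>10$. Put $s=\lceil p/5\rceil$. The separators containing a given node are consecutive, so

$$\text{a node in }Y_i\cap Y_j\text{ with }j-i\ge s\text{ lies in all of }Y_1,\dots,Y_p.\tag{4}$$

Every node of $\Gamma_\chi-Y_i$ is *left* or *right* of $e_i$, according to the position of its clusters. No edge joins a left node to a right node. Let $Z(i,j)$ be the set of nodes right of $e_i$ and left of $e_j$. No marked cluster lies between these edges, so $Z(i,j)$ contains no terminal. Its neighbors in $\Gamma_\chi$ lie in $Y_i\cup Y_j$ and are not terminals either.

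Put $\alpha=1+s$ and $\omega=p-1$. Call $i$ a *middle* index if $\alpha+s\le i\le\omega-s$. There are at least $2p/5-4$ middle indices.

*Step 4: finding a corridor.* Consider member $p$. The marked cluster of one of $a_p,b_p$ is left of $e_1$, say that of $a_p$. We use the path $v_0,\dots,v_\ell$ and the sets $D_j$ belonging to $a_p$.

The nodes $v_1,\dots,v_\ell$ avoid $Y_p$ and are left of $e_p$. No node of the path lies in all the $Y_i$. For $i<p$, the path starts right of $e_i$ and ends left of it. Since the path is induced and $Y_i$ is complete, it consists of nodes right of $e_i$, then one or two nodes of $Y_i$, then nodes left of $e_i$.

The nodes of the path in $Z(\alpha,\omega)$ therefore form a subpath. By (4), this subpath meets $Y_i$ for every middle $i$. Let $M$ be the component of $\Gamma(Z(\alpha,\omega))$ containing it. For middle $i$, the node $x_i$ lies in $Z(\alpha,\omega)$ and is equal or adjacent to a node of the subpath. Thus $x_i\in M$.

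The set $M$ might still be adjacent to terminals missing from $\Gamma_\chi$. We claim that

$$N(M)\cap T\subseteq R_p.\tag{5}$$

Let $v_j$ be the first node of the path in $Y_1$. The set $D_j$ avoids $Y_1\subseteq N[v_j]$ and $Y_p\subseteq R_p$. If it is nonempty, it contains $v_1$, which then precedes $v_j$ and lies in $Z(1,p)$. Hence $D_j\subseteq Z(1,p)$. It follows that $D_j$ is not adjacent to $a'_p$, a terminal of $\Gamma_\chi$. By (3), all terminal neighbors of $D_j$ lie in $R_p$.

To prove (5) it remains to show $M\subseteq D_j$. By (4), the nodes $v_j,\dots,v_\ell$ are left of $e_\alpha$. The set $M$ and the part of the path from $v_1$ to $M$ consist of non-terminals right of $e_\alpha$. So they avoid $N[\{v_j,\dots,v_\ell\}]$. That part of the path avoids $R_p$. So does $M$: every non-terminal of $R_p$ is equal or adjacent to $x_p$, and therefore is not left of $e_\omega$. Hence $M\subseteq D_j$.

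Now $N(M)\subseteq Y_\alpha\cup Y_\omega\cup R_p$, so $|M|\le q$ by lemma 2. Put $Q=N(M)\cap T$. For middle $i$ we have $S_i\subseteq N[x_i]$, and therefore

$$R_i\cap T\subseteq S_i\cap T\subseteq Q\subseteq R_p\cap T.$$

The first and last sets have the same size, so $S_i\cap T=Q$.

*Step 5: counting profiles.* For middle $i$, the set $N(M)\setminus S_i$ is covered by the solid sets $Y_\alpha$ and $Y_\omega$. Hence at most two components occur in the profile of $S_i$ in $M$.

There are at most $4^k$ choices for $S_i\cap N(M)$, $k$ for $|S_i\cap M|$, and two for the bit. There are two choices for whether the remaining parts of $Y_\alpha$ and $Y_\omega$ are connected, and $4^k$ for the neighborhoods of the components. So at most $4k\,16^k$ profiles occur.

These profiles are the same at all times in the phase. Indeed, an edge inside $N[M]$ can have changed only if both its ends lie in $Q\subseteq S_i$.

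Suppose two middle sets have the same profile, and consider the moment when the later one was promoted. The non-terminal neighbors of $M$ were then covered by $Y_\alpha$, $Y_\omega$ and the nodes of $Q$ that were not yet terminals. The last set was solid, since it consisted of non-terminals of a candidate. So $M$ was a corridor. The earlier set was still a candidate and was contained in $W$. It was thus a retained twin, which contradicts the promotion.

Hence $2p/5-4\le4k\,16^k$. The path carried $O(k\,80^k)$ members before thinning, and the theorem follows from lemma 2. □

### Running Time of a Phase

Call a quantity *small* if it is $(\rho K)^{O(1)}$.

**Lemma 7.** *A phase of algorithm 1 can be run in time $m(\rho K)^{O(1)}$. Within this time we can maintain $g$ on sets of at most $k$ nodes and, for each candidate $S\not\subseteq W$, the following record: $f_H(S)$ if $S$ is settled, and otherwise a twin $S'\subseteq W$ together with $z(S)-z(S')$. Each set is the recorded twin of a small number of candidates.*

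*Proof.* The candidates containing a non-terminal change only when it or a neighbor becomes a terminal. So $m(\rho K)^{O(1)}$ candidates occur in total.

*Outer nodes.* Let $R$ be a candidate, and let $y\notin R$ be a neighbor of $R\setminus T$. Search from $y$ in $H-R$, stopping at a terminal or after $q+1$ nodes. By lemma 2, this either proves that $y$ is $R$-outer or finds its terminal-free component. An outer node stays outer. A terminal-free component changes only when one of its nodes becomes a terminal, so we register $(R,y)$ at those nodes.

Similarly, components counted by $g$ have at most $q$ nodes. After an initial scan, $g$ is updated by bounded searches around each newly retained node.

*Linked nodes.* For each $\chi$ and each nonempty solid set $X$ of non-terminals, partition the edges of $\Gamma_\chi$ leaving $X$ according to their components in $\Gamma_\chi-X$. The partitions for $X=R\setminus T$ determine which neighbors of $X$ are $R$-linked. One partition can be computed in small amortized time by temporarily deleting the edges at $X$ from a connectivity structure for $\Gamma_\chi$.

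To detect changes, greedily split the sets $X$ into a small number of families of disjoint sets. For each family and each $\chi$, maintain a cut vertex structure for $\Gamma_\chi$ with the sets of the family contracted. A set is expanded again when one of its nodes becomes a terminal.

Delete edges $uv$ from $\Gamma_\chi$ one at a time. If $X$ contains an end, its partition just loses that edge. Otherwise the partition splits exactly when $u$ and $v$ remain connected in $\Gamma_\chi$ but not in $\Gamma_\chi-X$. This means that the contracted node $X$ is a cut vertex separating the images of $u$ and $v$. List these cut vertices and recompute the affected partitions.

Whenever a node is listed, contracted or not, the partition of its edges has split. So it is listed at most as often as it initially had edges.

*Twins.* To list the corridors containing a non-terminal $x$, search from $x$ in $H-T$ for up to $q+1$ nodes. Output the explored set if it is a whole component with at most $q$ nodes. Then branch over all solid sets of non-terminals meeting the explored set and avoiding $x$. Delete the chosen set and repeat, allowing three deletions.

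This finds every corridor $M\ni x$. As long as only sets among the three forming $N(M)\setminus T$ have been deleted, the search either outputs $M$ or meets another of the three. Hence each node lies in a small number of corridors, and all twins of a candidate can be listed in small time. A recorded twin remains valid until a node of $N[M]$ becomes a terminal. Each new terminal thus invalidates a small number of records.

We examine a candidate when it appears, when one of its nodes enters $T$ or $W$, and when any of the information above changes for it or for a subset of it. This gives $m(\rho K)^{O(1)}$ examinations. Each takes small time, using lemma 4 for settled candidates. □

## The Dynamic MPD Algorithm

To carry the sums (1) through the reduction, give every set $S$ of at most $k$ nodes of $H$ a *score*

$$w_S(t)=\lambda t+\mu[t=0]+\nu$$

with integer coefficients. The *value* of $S$ is $w_S(f_H(S))$. Each candidate $S\not\subseteq W$ *sends* a score to a retained set:

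- If $S$ is settled, it sends the constant $w_S(f_H(S))$ to $S\cap T$.
- Otherwise it sends $w_S(t)+\lambda\,(z(S)-z(S'))$ to its recorded twin $S'$.

For $Q\subseteq W$, let $\hat w_Q$ be $w_Q$ plus everything sent to $Q$. Define its score in $H'$ by

$$w'_Q(t)=\hat w_Q(t+g(Q)).$$

For $t\ge0$ this again has the form of a score. By (2) and lemma 5,

$$\text{value of }Q\text{ in }H'=\text{value of }Q\text{ in }H+\sum_{S\text{ sends to }Q}\text{value of }S\text{ in }H.\tag{6}$$

A sender and its recipient contain the same terminals, so one is solid exactly when the other is. Therefore **the total value of the solid sets is the same in $H$ and $H'$.** Candidates send their scores whether or not they are solid. This is why an edge between two terminals can complete many sets without causing work for each of them.

By lemmas 2 and 3 and theorem 6, there is an integer $r=\rho^{O(1)}$, independent of $m$ and $K$, such that a phase performs at most $rm/K$ operations on $H'$. This includes building $H'$ from the empty graph. Put

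$$L=\Bigl\lceil\sqrt{\log n/\log\rho}\,\Bigr\rceil,\qquad K=\bigl\lceil(kn)^{1/L}\bigr\rceil,\qquad m_i=r^iK^{L-i}.$$

**Algorithm 2 [Maintain MPD]**

1. Let $H_0=G$, with all edges solid.
2. For $0\le i<L$, run algorithm 1 on $H_i$ with $m=m_i$, and let $H_{i+1}=H_i'$.
3. When an operation reaches level $i$ and its phase is used up, start a new phase there and reset all later levels to the empty graph.
4. Process each operation on $G$ level by level, finishing level $i$ before passing its output to level $i+1$.

□

**Theorem 8.** *Let $G$ be a graph on $n$ nodes that remains $d$-degenerate under edge insertions and deletions, where $1\le d\le\log n$ is given. There is a bound*

$$\tau=2^{O\left(\sqrt{(d+\log\log n)\log n}\right)}$$

*and a deterministic data structure with initialization time $n\tau$ and amortized update time $\tau$ that supports the following queries in the stated amortized times.*

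1. *Return the number of clusters and the number of incomplete clusters, in time $\tau$.*
2. *Decide whether two given nodes share a cluster, in time $\tau$.*
3. *List the separators of the MPD junction tree with their multiplicities, in time $\tau$ plus $\tau$ per separator listed. The list may be restricted to the separators containing a given node, or to the minimal $u$–$v$ separators for given $u,v$.*
4. *List a cluster containing a given node, or two given nodes that share a cluster, in time $\tau$ plus $\tau$ per edge with an end in that cluster.*

*Proof. Update time.* The size of $H_0$ is at most $kn\le m_0$. A phase at level $i$ generates at most $rm_i/K=m_{i+1}$ operations. So $H_{i+1}$ obeys its size bound, and the phase gives rise to at most $K$ phases at level $i+1$.

One phase at level 0 thus causes at most $K^i$ phases at level $i$. By lemma 7 these cost $K^Lr^i(\rho K)^{O(1)}$ in total. A phase at level 0 has $K^{L-1}$ operations, so the amortized cost is $r^{O(L)}K^{O(1)}$. This is at most $\tau$. Since $K^L\le2^Lkn$, the first phase costs at most $n\tau$.

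Scores are maintained as follows. At level 0 all sets have the same score. Each level stores, in search trees indexed by sets, the nonzero values of $g$, the scores sent, and their sums for each recipient. Any score at level $i+1$ is computed from these entries and one score at level $i$.

When an entry for $Q$ changes, level $i+1$ is notified. If $Q$ is a sender there, it replaces what it sent and issues a notification for its recipient. If $Q$ is retained there, the notification is forwarded. Otherwise nothing happens. Each change thus causes at most $L$ notifications. The integers have $O(d\log n)$ bits, so this bookkeeping fits within $\tau$.

The instance $H_L$ has size at most $r^L$. Its solid sets, their full components and their values can therefore be computed from scratch in time $\tau$.

*Query 1.* Keep two systems of scores, starting from $t-1+[t=0]$ and from $t-1$. The total values in $H_L$ are the two sums in (1).

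*Query 2.* Select $u,v$. They are then terminals at every level below $L$. A settled candidate is not a minimal $u$–$v$ separator, by lemma 4. Passing to a twin, and from $H_i$ to $H_{i+1}$, preserves this property in both directions. So $G$ has a complete minimal $u$–$v$ separator exactly when $H_L$ has a solid one. Now apply lemma 1(b).

*Query 3.* Use the first system of scores. By lemma 1(c), the value of a complete set in $G$ is its multiplicity as a separator. By (6), the solid sets of all levels form a forest in which each value is the sum of the values of the children. The children of $Q$ are $Q$ itself and its senders, one level earlier. All values are nonnegative.

Traverse the part of this forest with positive values. For each recipient we keep a list of the settled senders with a nonzero constant. The other children are few, by lemma 7, and can all be inspected. The number of full components of a child follows from (2) and the records of lemma 7. Every branch ends at a separator of $G$, so each output costs at most $\tau$.

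For the separators containing $u$, select $u,u$ and start from the sets of $H_L$ containing $u$. Membership of a terminal is preserved along the forest. For the minimal $u$–$v$ separators, select $u,v$, start from the solid ones of $H_L$, and ignore settled senders.

*Query 4.* Start with the set $A$ of given nodes. Test each neighbor of the growing set $A$ once, and add it if it shares a cluster with every node of $A$. By the Helly property $A$ stays inside a cluster. Since clusters are connected, it finally equals one.

While $A$ is complete, a test takes at most $k$ queries of type 2. Afterwards two queries suffice, because two nonadjacent nodes of $A$ share only one cluster. □

For $d=o(\log n)$ we have $\tau=n^{o(1)}$. For $d\le\delta\log n$ with a constant $0<\delta\le1$, we have $\tau=n^{O(\sqrt\delta)}$.

## A Lower Bound

The *Orthogonal Vectors Hypothesis* concerns deciding whether two sets of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each set. It states that for every $\eta>0$ there is a $c_0$ such that this cannot be done in time $O(N^{2-\eta})$ for $D=c_0\log N$. It follows from the Strong Exponential Time Hypothesis (Williams 2005).

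The reduction below follows the pattern of (Abboud & Vassilevska Williams 2014). Static hardness results for complete separators appear in (Kratsch & Spinrad 2006).

**Theorem 9.** *Assume the Orthogonal Vectors Hypothesis. For all $0<\varepsilon<1$ and $\beta\ge1$ there is a constant $c$ with the following property. No data structure with preprocessing time $O(n^\beta)$ and amortized update and query time $O(n^{1-\varepsilon})$ maintains the number of clusters of moral graphs of treewidth at most $c\log n$, and hence of degeneracy at most $c\log n$. This holds under arc updates in networks with at most two parents per node.*

*Proof.* Suppose such a structure exists for every $c$. Let $A,B$ be the two sets of vectors, and put $\gamma=1/(2\beta)$. Cover $A$ by $O(N^{1-\gamma})$ groups of $\lceil N^\gamma\rceil$ vectors.

For each group build a graph $G$ with a *core* of nodes $x_i,y_i$ for $1\le i\le D+2$. Core nodes with different indices are adjacent. For each vector $a$ in the group add a node $v_a$, adjacent to $x_i$ and $y_i$ whenever $a_i=1$. To test $b\in B$, make $x_iy_i$ an edge exactly when $i\le D$ and $b_i=0$. The treewidth is always at most $2D+4$.

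If some $a$ is orthogonal to $b$, the neighbors of $v_a$ form a complete set separating it from $x_{D+1}$. Suppose that no $a$ is, and remove any complete set. One of $x_{D+1},y_{D+1}$ and one of $x_{D+2},y_{D+2}$ remain, and they keep the core connected. Each $v_a$ has two nonadjacent neighbors, one of which remains. So $G$ is prime exactly when the group has no vector orthogonal to $b$.

To obtain a network, take the nodes of $G$ as roots and add one child for each possible edge. The child has both ends as parents when the edge is present, and one fixed end otherwise. In the moral graph, each child forms one additional cluster with its parents. No cluster of $G$ is absorbed, since every edge of $G$ lies on a cycle and no parent is isolated. The number of clusters therefore tells whether $G$ is prime.

The network has between $N^\gamma$ and $N^\gamma\log^{O(1)}N$ nodes, so the treewidth is at most $c\log n$ for a suitable $c$. Each $b$ requires at most $D$ arc updates and one query per group. The total time is

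$$\bigl(N^{3/2}+N^{2-\gamma\varepsilon}\bigr)\log^{O(1)}N.$$

The exponents do not depend on $c_0$, which contradicts the hypothesis. □

## Applications

### Incremental Compilation

Store, for each edge of the moral graph, the number of families containing it, where a family is a node together with its parents. A family is complete and has at most $d+1$ nodes. So an arc update either inserts at most $d$ moral edges or deletes at most $d$. Theorem 8 therefore holds for arc updates in any network whose moral graph stays $d$-degenerate.

An editor can thus keep the decomposition current and extract a cluster when it is needed. The theorem does not reduce the cost of triangulating an extracted cluster.

### Triangulation and Hybrid Propagation

Only incomplete clusters need fill-in edges, and query 1 counts them. In particular, it decides after every update whether the moral graph is triangulated.

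Theorem 8 also applies when some clusters are far too complex for exact inference. This is the setting in which (Olesen & Madsen 2002) suggest using the decomposition for hybrid propagation.

## Comparison with Existing Methods

The algorithms of (Tarjan 1985), (Leimer 1993) and (Olesen & Madsen 2002) take time $O(ne)$ on a graph with $e$ edges. Later static algorithms include (Coudert & Ducoffe 2018) and (Heng, Sun, & Guo 2026). Any recomputation must read the graph, and the method of (Flores, Gámez, & Olesen 2003) must read the affected clusters. Both approaches can take $\Omega(n)$ time per update.

Dynamic algorithms are known for special cases. Separators of size at most one are handled in polylogarithmic time by dynamic connectivity and biconnectivity (Holm, de Lichtenberg, & Thorup 2001; Holm et al. 2025). For graphs that stay triangulated, (Ibarra 2008) maintains a clique tree in time $O(n)$ per update.

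For fixed treewidth, the structures of (Korhonen et al. 2023) and (Korhonen 2025) maintain properties definable in monadic second-order logic. These include query 2, and the latter structure is faster than ours in that case. They do not give such bounds for sparse graphs of large treewidth, such as grids and expanders.

Several of our techniques have precedents. Hierarchies of periodically rebuilt vertex sparsifiers are used by (Chen et al. 2020) and (Jin & Sun 2021). Covering node failures by sampled subgraphs follows (Dinitz & Krauthgamer 2011). Twins resemble the replacement of protrusions in (Bodlaender et al. 2016), and step 1 of theorem 6 is in the spirit of (Clarkson & Shor 1989). The main new ingredient is the bound on promotions. Its single-exponential dependence on $d$ is what allows the algorithm to reach the threshold of theorem 9.

## Conclusion

For moral graphs of degeneracy $o(\log n)$, the maximal prime subgraph decomposition can be maintained implicitly in deterministic amortized time $n^{o(1)}$, regardless of the size of its clusters. Under the Orthogonal Vectors Hypothesis, the exponent of the update time needed to count the clusters tends to one as $d/\log n$ grows.

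The result is asymptotic, and we have not implemented the method. It remains open whether polylogarithmic update time is possible for constant degeneracy, and whether a cluster can be listed in subpolynomial time per node.

## References

Abboud, A., and Vassilevska Williams, V. 2014. Popular conjectures imply strong lower bounds for dynamic problems. In *Proceedings of FOCS*, 434–443.

Bodlaender, H. L.; Fomin, F. V.; Lokshtanov, D.; Penninkx, E.; Saurabh, S.; and Thilikos, D. M. 2016. (Meta) kernelization. *Journal of the ACM* 63(5).

Chen, L.; Goranci, G.; Henzinger, M.; Peng, R.; and Saranurak, T. 2020. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. In *Proceedings of FOCS*.

Clarkson, K. L., and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4:387–421.

Coudert, D., and Ducoffe, G. 2018. Revisiting decomposition by clique separators. *SIAM Journal on Discrete Mathematics* 32(1):682–694.

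Dinitz, M., and Krauthgamer, R. 2011. Fault-tolerant spanners: Better and simpler. In *Proceedings of PODC*.

Flores, M. J.; Gámez, J. A.; and Olesen, K. G. 2003. Incremental compilation of Bayesian networks. In *Proceedings of UAI*. arXiv:1212.2456.

Heng, P.; Sun, Y.; and Guo, J. 2026. An efficient recursive decomposition algorithm for undirected graphs. arXiv:2602.19189.

Henzinger, M. R., and King, V. 1999. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *Journal of the ACM* 46(4):502–516.

Ho, C.-W., and Lee, R. C. T. 1989. Counting clique trees and computing perfect elimination schemes in parallel. *Information Processing Letters* 31:61–68.

Holm, J.; de Lichtenberg, K.; and Thorup, M. 2001. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM* 48(4):723–760.

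Holm, J.; Nadara, W.; Rotenberg, E.; and Sokołowski, M. 2025. Fully dynamic biconnectivity in $\tilde O(\log^2 n)$ time. arXiv:2503.21733.

Ibarra, L. 2008. Fully dynamic algorithms for chordal graphs and split graphs. *ACM Transactions on Algorithms* 4(4).

Jin, W., and Sun, X. 2021. Fully dynamic $s$–$t$ edge connectivity in subpolynomial time. In *Proceedings of FOCS*.

Korhonen, T. 2025. Dynamic treewidth in logarithmic time. In *Proceedings of FOCS*.

Korhonen, T.; Majewski, K.; Nadara, W.; Pilipczuk, M.; and Sokołowski, M. 2023. Dynamic treewidth. In *Proceedings of FOCS*. arXiv:2304.01744.

Kratsch, D., and Spinrad, J. 2006. Between $O(nm)$ and $O(n^\alpha)$. *SIAM Journal on Computing* 36(2):310–325.

Lauritzen, S. L., and Spiegelhalter, D. J. 1988. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society, B* 50(2):157–224.

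Leimer, H.-G. 1993. Optimal decomposition by clique separators. *Discrete Mathematics* 113:99–123.

Naor, M.; Schulman, L. J.; and Srinivasan, A. 1995. Splitters and near-optimal derandomization. In *Proceedings of FOCS*, 182–191.

Olesen, K. G., and Madsen, A. L. 2002. Maximal prime subgraph decomposition of Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part B* 32(1):21–31.

Tarjan, R. E. 1985. Decomposition by clique separators. *Discrete Mathematics* 55:221–232.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348:357–365.
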